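# Necessary and Sufficient Conditions for Scalable $\ell_\infty$ Adaptive Control of Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which networks of linear subsystems can be controlled adaptively with a worst-case $\ell_\infty$ gain that does not grow with their size. The graph is known and has bounded degree. Communication delays are symmetric, and messages travel at a bounded speed no lower than that of the plant. About the plant we assume only a bound on its matrices and a bound on the gain of some unknown linear controller that respects the same delays. Measurements are partial and noisy, and neither the subsystem orders nor the disturbance level are known. We prove that deterministic controllers achieve a size-independent gain for all such plant classes if and only if the graphs have property A, which excludes expanding subgraphs, and a critical length $L$ is bounded. If actuators drive only their own subsystem, then $L=0$. If they also drive its neighbors, then $L$ is the largest distance over which messages are no faster than the plant. Under property A the optimal gain is $e^{O(L+1)}$, and it is $e^{\Omega(L)}$ once the plant class is large enough. The controller runs experiments behind a moving alarm front and solves local linear programs. Its constants are very large, so the result is a scaling law rather than a practical design.

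## I. Introduction

Large networks are rarely modeled accurately, and their controllers must act on delayed local information. For known models, the system level approach makes such constraints tractable [2], [3]. On graphs of subexponential growth, local controllers can even approach centralized performance [4], [5]. Ho and Doyle [1] sought scalability when the model has to be learned in closed loop. They proved stability for small initial uncertainty and left large uncertainty open.

The closest later result is due to Yu, Ho and Wierman [6], who built on [7] to obtain a distributed stabilizing algorithm for large uncertainty. It is stated for state feedback, a known disturbance bound and a convex product set of controllable plants, and it uses localized finite impulse responses. Distributed minimax designs exist for structured networks with finitely many local models [8]. On the negative side, unstructured unknown systems force transients exponential in their dimension [9], and even a scalar plant forces an identification spike [10]. These results do not say which networks allow learning at a cost independent of their size.

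We answer this question for the $\ell_\infty$ gain on bounded-degree graphs, with communication of bounded speed that is at least as fast as the plant. There are exactly two obstructions.

The first is expansion. In an expander, a subsystem can be unable to find out in time which way to route a disturbance, although a static decentralized controller works when the model is known.

The second is a cascade of learning transients. Communication as fast as the plant is the standard condition for convex synthesis [11], [12]. If actuators drive their neighbors, as in [6], this condition does not suffice for adaptation: at equal speeds the gain is exponential in the diameter. If they drive only their own subsystem, as in [1], this obstruction does not arise.

When both obstructions are absent, a single output-feedback controller has size-independent gain on all bounded plants that admit a distributed linear controller of a given gain. It needs no controllability, exact localizability or identifiability of the parameters.

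## II. A Motivational Example: A Chain with Unknown Signs

Consider scalar subsystems $0,\dots,n$ with $x^0_t=w^0_t$ and

$$x^k_t=\alpha_kx^{k-1}_{t-1}+u^{k-1}_{t-1}+w^k_t,\qquad y^k_t=x^k_t+v^k_t,\qquad \alpha_k=\pm a. \tag{1}$$

If the signs are known, the law $u^{k-1}=-\alpha_ky^{k-1}$ gives $x^k_t=w^k_t-\alpha_kv^{k-1}_{t-1}$. For unit disturbances, all states and inputs stay below $(a+1)^2$.

If the signs are unknown, a subsystem meeting its first disturbance has to guess, and a wrong guess amplifies the disturbance by $a$ or more. The sign is then revealed, but the disturbance has already moved on to a subsystem that has learned nothing. One mistake per subsystem produces a peak of $a^n$.

Probing in advance does not help, because a disturbance of unknown size can mask the probes. What can help is an alarm that overtakes the disturbance and tells the subsystems ahead how hard to probe. The difficulty is that the probes may start cascades of their own.

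## III. Problem Statement

Let $\mathcal G$ be a connected undirected graph with $N\ge2$ nodes, hop distance $\operatorname{dist}$ and degrees at most $\Delta$, where $\Delta\ge2$. The plant is

$$x_t=Ax_{t-1}+Bu_{t-1}+w_t,\qquad y_t=Cx_t+v_t. \tag{2}$$

Signals vanish for $t<0$, so $w_0$ is the initial state. Every node has $m$ inputs and $m$ outputs, possibly unused, and any finite number of states. The matrix $C$ is block diagonal, and $A^{ij}=0$ if $\operatorname{dist}(i,j)>1$. Under *nodal actuation*, $B$ is block diagonal. Under *edge actuation*, $B^{ij}=0$ if $\operatorname{dist}(i,j)>1$. We use the maximum norm for vectors and signals and the induced norm for matrices.

**Assumption 1.** The communication delays $d(i,j)$ form an integer-valued metric with $\operatorname{dist}/\nu\le d\le\operatorname{dist}$ for some $\nu\ge1$.

A *network* consists of $\mathcal G$, $d$ and the type of actuation. At most $V(r)=\lceil\Delta^{\nu r+1}\rceil$ nodes lie within delay $r$ of any node. The *past* of a point $(i,t)$ is the set of $(j,s)$ with $s+d(i,j)\le t$.

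**Constraint 1 (Communication).** A controller is *admissible* if each $u^i_t$ is a deterministic function of the measurements in the past of $(i,t)$. The function may depend on $i$, $t$ and the network.

**Remark 1.** By induction on $t$, the closed-loop signals at $(i,t)$ depend only on the disturbances in its past and on the rows of $A,B,C$ at nodes within delay $t$ of $i$.

### A. Main Goal

A closed loop has *gain* at most $\Gamma$ if $\|(x,u)\|\le\Gamma\|(w,v)\|$ for all bounded $w,v$. For $a,\gamma\ge1$, let $\mathcal P(m,a,\gamma)$ contain all plants with $\|A\|,\|B\|,\|C\|\le a$ for which some admissible linear time-invariant controller has gain at most $\gamma$. Let $\Gamma^*(m,a,\gamma)$ be the infimum of the gains that a single admissible controller can guarantee on this whole class.

We consider families of networks with common $\Delta$ and $\nu$. A family is *scalable* if $\Gamma^*(m,a,\gamma)$ is bounded over the family for every $m,a,\gamma$.

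**Definition III.1.** The *critical length* is $L=0$ under nodal actuation. Under edge actuation it is

$$L=\max\{\operatorname{dist}(i,j): d(i,j)=\operatorname{dist}(i,j)\}.$$

**Definition III.2.** A family has *property A* if for every $\eta>0$ there is an $n$ with the following property. Every nonempty node set $\Omega$ of every graph in the family contains a nonempty set $E$ with $|E|\le n$ and at most $\eta|E|$ edges to $\Omega\setminus E$.

This condition is uniform local amenability, which for bounded degree is equivalent to Yu's property A [13], [14]. It holds for planar graphs and for families of uniformly subexponential growth, such as lattices of fixed dimension. It fails for expanders.

**Theorem III.1.** *A family of networks is scalable if and only if it has property A and bounded critical length. More precisely:*

*(i) Under property A, for all $m,a,\gamma$ there is a $c$ such that every network in the family has an admissible controller that guarantees, on all of $\mathcal P(m,a,\gamma)$,*

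$$\|(x^i_t,u^i_t)\|\le c^{L+1}\max_{s+d(i,j)\le t}\lambda^{s-t}\|(w^j_s,v^j_s)\|,\qquad \lambda=1+\frac1{4a\gamma}. \tag{3}$$

*(ii) On every network, $\Gamma^*(m,a,\gamma)\ge a^L$ if $\gamma\ge(a+1)^2$.*

*(iii) If property A fails, then $\Gamma^*(m,a,\gamma)$ is unbounded over the family for some $m,a,\gamma$, under either type of actuation.*

The equivalence follows from (i)–(iii). We prove (i) in Sec. VII and the lower bounds in Sec. VIII.

**Corollary III.1 (Critical Speed).** *Assume property A, edge actuation and $d=\lceil\operatorname{dist}/\nu\rceil$ with $1\le\nu\le2$. Fix $m$, $a>1$ and $\gamma\ge(a+1)^2$. Then, uniformly in $\nu$ and with $1/0=\infty$,*

$$\log\Gamma^*=\Theta\big(\min\{\operatorname{diam}\mathcal G,\ 1/(\nu-1)\}\big).$$

*Proof.* Here $L=\min\{\operatorname{diam}\mathcal G,\lceil1/(\nu-1)\rceil\}$, and Assumption 1 holds with the common speed bound $2$. ∎

## IV. Outline of the Approach

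A measurement that crosses a threshold raises an alarm, which spreads at the speed of communication. Just behind the alarm, the nodes measure a short piece of the impulse response (Sec. V). They fit approximate closed-loop maps to it locally, average them, and implement the result (Secs. VI and VII). Once the threshold exceeds the disturbance level, this process never crosses the next threshold. Raising thresholds after a failure is a classical idea in switching adaptive control [15]. The main task here is to keep the cost of one round at $e^{O(L+1)}$.

Throughout, we put

$$\ell=L+1,\qquad\kappa=4a\gamma,\qquad\lambda=1+1/\kappa,\qquad\beta=\kappa^2.$$

A *constant* depends only on $m,a,\gamma,\Delta,\nu$ and the function $\eta\mapsto n$ of Def. III.2.

Let $z$ be the unit delay. Let $\mathcal D$ be the set of formal series $X=\sum_{k\ge0}z^kX[k]$ with $X[k]^{ij}=0$ for $k<d(i,j)$. These are the linear time-invariant maps that respect Constraint 1. The set $\mathcal D$ is closed under sums and products, and under $X\mapsto(I-X)^{-1}$ when $X[0]=0$. It therefore contains

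$$O=(I-zA)^{-1},\qquad G=COzB.$$

The induced norm $\|X\|$ is the largest absolute row sum, taken over all coefficients together. We write $\|X\|_T$ when only degrees up to $T$ are counted. Both are submultiplicative. The substitution $X_\mu(z)=X(\mu z)$ respects products, and $\|X_\mu\|$ is nondecreasing in $\mu\ge0$.

A controller $K\in\mathcal D$ has the system response [2]

$$\begin{bmatrix}x\\u\end{bmatrix}=\Phi\begin{bmatrix}w\\v\end{bmatrix},\qquad\Phi=\begin{bmatrix}R&R^v\\M&M^v\end{bmatrix}\in\mathcal D,$$

where $R=(I-zA-zBKC)^{-1}$, $R^v=RzBK$ and $M=KCR$.

**Lemma IV.1.** *If $(A,B,C)\in\mathcal P(m,a,\gamma)$, then $(\lambda A,\lambda B,C)\in\mathcal P(m,2a,2\gamma)$. Moreover, some $K\in\mathcal D$ gives $(A,B,C)$ a response with $\|\Phi_\lambda\|\le2\gamma$.*

*Proof.* Let $K'$ have gain at most $\gamma$. Scaling $A$ and $B$ by $\lambda$ adds the disturbance $(\lambda-1)z(Ax+Bu)$, whose norm is at most $\|(x,u)\|/(2\gamma)$. On every finite horizon, the scaled loop therefore has gain at most $2\gamma$. Its response is $\Phi_\lambda$ for the choice $K=K'_{1/\lambda}$. ∎

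We fix this $K$ for the analysis. The adaptive controller does not know it. Since $R(I-zA)=I+R^vC$, every trajectory of (2), under any input, satisfies

$$x=R(w+zBu)+R^v(v-y). \tag{4}$$

## V. Reducing Uncertainty behind a Moving Front

A *front* assigns a time $F(i)\in\{0,1,\dots\}$ to each node, with $|F(i)-F(j)|\le d(i,j)$. The *lag* of $(i,t)$ is $t-F(i)$. The *slack* of a block $X[k]^{ij}$ is $k-d(i,j)$.

Such a block carries a signal from $(j,t-k)$ to $(i,t)$ and increases the lag by at least its slack. In particular, no point in the past of $(i,t)$ has a larger lag than $(i,t)$. Let $X^{\le H}$ retain the blocks of slack at most $H$, and put

$$b_H=\kappa^{(H+4)\ell}.$$

The next lemma is the only place in the upper bound where the definition of $L$ is used.

**Lemma V.1.** *For every integer $H\ge0$, we have $\|(O^{\le H})_\lambda\|\le\kappa^{(H+1)\ell}$ and $\|(G^{\le H})_\lambda\|\le b_H$.*

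*Proof.* Consider edge actuation first. If $(A^k)^{ij}\ne0$, there is a walk of $k$ steps from $j$ to $i$, with pauses allowed. The endpoints of any $\ell$ consecutive steps are within delay $\ell-1$, by the definition of $L$. The slack is thus at least $\lfloor k/\ell\rfloor$. Only degrees $k<(H+1)\ell$ remain, and the sum of $(\lambda a)^k$ over these is at most $\kappa^{(H+1)\ell}$.

Under nodal actuation we have $B\in\mathcal D$. The identity $(I-zA)R=I+zBM$ gives

$$O=\sum_{n\ge0}(-z)^nR(BM)^n.$$

Every nonzero block of the $n$th term has slack at least $n$. Hence

$$\|(O^{\le H})_\lambda\|\le2\gamma\sum_{n\le H}(2\lambda a\gamma)^n\le\kappa^{H+1}.$$

In both cases, multiplication by $C$ and $zB$ cannot decrease slack. This gives $\|(G^{\le H})_\lambda\|\le2a^2\kappa^{(H+1)\ell}\le b_H$. ∎

A superscript $+$ will denote the restriction of a signal to nonnegative lags.

**Lemma V.2.** *Suppose that $\|(w,v)\|\le1$ and that $y$ and $u$ are bounded by $1$ at negative lags. Then $y-Gu^+$ is bounded by $b_H$ at all lags up to $H$.*

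*Proof.* The claim is immediate at negative lags. There, (4) also bounds $x$ by $2\gamma\cdot2a=\kappa$. Consequently

$$x^+=zAx^++zBu^++w',\qquad w'=\big(w+zA(x-x^+)+zB(u-u^+)\big)^+,$$

with $\|w'\|\le1+a\kappa+a\le\kappa^2$. At lags in $[0,H]$ we obtain $y-Gu^+=CO^{\le H}w'+v$. By Lem. V.1, this is at most $a\kappa^2\kappa^{(H+1)\ell}+1\le b_H$. ∎

Each additional unit of lag can cost a factor $\kappa^\ell$. The experiment must therefore finish within a lag independent of $L$, although pulses at distance of order $L$ can interfere. We achieve this with a sawtooth pattern of amplitudes.

Given an integer $T\ge1$ and $\varepsilon_0\in(0,1)$, put $\varepsilon_1=\varepsilon_0/(TmV(T))$. Choose integers $D\ge2T$ and $p\ge2$ with

$$a(2a)^T2^{T-D}\le\varepsilon_1/4,\qquad2a\kappa^{2T+4}\lambda^{1-p}\le\varepsilon_1/4. \tag{5}$$

Color the scalar input channels greedily with colors $0,\dots,q-1$, where $q=mV(D)$, so that distinct channels of one color are more than delay $D$ apart. Such grouping is familiar from sparse Jacobian estimation [16]. Set

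$$H_0=pq(2T+1),\qquad Z=4(2a)^\ell b_{H_0}/\varepsilon_1,\qquad\bar g=Z^{pq}(2a)^\ell.$$

Write $F(j)=\ell n_j+\tau_j$ with $0\le\tau_j<\ell$. A channel $e$ at node $j$ receives the *slot* $\sigma_e=p\operatorname{color}(e)+(n_j\bmod p)$. It fires one pulse, with time and amplitude

$$t_e=F(j)+(2T+1)\sigma_e,\qquad g_e=Z^{\sigma_e+1}(2a)^{\tau_j}\le\bar g. \tag{6}$$

Define $\hat G\in\mathcal D$ by

$$\hat G[k]^{ie}=y^i_{t_e+k}/g_e\qquad\text{for }1\le k\le T,\ d(i,j)\le k, \tag{7}$$

with all other entries zero.

**Theorem V.1.** *In the setting of Lem. V.2, suppose that the input at lags in $[0,H_0)$ consists of the pulses (6). Then $\|\hat G-G\|_T\le\varepsilon_0$, and each node knows its rows of $\hat G$ by lag $H_0$.*

*Proof.* Fix a measurement in (7) and write $\sigma=\sigma_e$. Its lag lies between $(2T+1)\sigma$ and $(2T+1)\sigma+2T<H_0$. The value $F(j)$ can reach node $i$ by the time of this measurement, since $d(i,j)\le k$. The pulse $e$ contributes $G[k]^{ie}g_e$. We bound the other contributions.

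*Other slots.* Later slots have larger lag and contribute nothing. Earlier pulses have amplitude at most $Z^\sigma(2a)^\ell$ and act through $G^{\le H_0}$. Together with the error in Lem. V.2, they contribute at most

$$2b_{H_0}(2a)^\ell Z^\sigma\le\varepsilon_1g_e/2.$$

*The same slot.* Another channel $e'$ of this slot lies at a node $j'$ with $d(j,j')>D$. It acts through $G[k']$, where $k'=k+F(j)-F(j')$. A nonzero contribution requires

$$k'\ge d(i,j')>D-T\ge k,$$

and hence $F(j')<F(j)$. There are two cases.

If $n_{j'}=n_j$, then $g_{e'}/g_e=(2a)^{k-k'}$. Since $\|G[k']\|\le a^{k'+1}$, all these channels together contribute at most

$$g_e\sum_{k'>D-T}a^{k'+1}(2a)^{T-k'}\le\varepsilon_1g_e/4.$$

Otherwise $n_{j'}\le n_j-p$, so $k'>(p-1)\ell$. The lag increases by at most $2T$ from pulse to measurement, so these pulses act through $G^{\le2T}$. Also $g_{e'}\le(2a)^\ell g_e$. By Lem. V.1 and (5), they contribute at most

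$$g_e(2a)^\ell\lambda^{-(p-1)\ell}b_{2T}=g_e\big(2a\kappa^{2T+4}\lambda^{1-p}\big)^\ell\le\varepsilon_1g_e/4.$$

Each estimated entry thus has error at most $\varepsilon_1$. A row has at most $TmV(T)$ such entries, and the remaining entries of $G$ up to degree $T$ vanish. ∎

## VI. Robustness for Approximate Closed-Loop Maps

The experiment need not determine $A$, $B$ or $C$, so we work with the signal $\zeta=(y,u)$ alone. Define

$$\Pi^*=I-\begin{bmatrix}I\\K\end{bmatrix}(I-GK)^{-1}\begin{bmatrix}I&-G\end{bmatrix}.$$

This is the parallel projection onto the graph of the plant [17]. For any signal $\zeta$, the signal $(I-\Pi^*)\zeta$ is the output and input of the loop with $K$ under $w=-zB\zeta_u$ and $v=\zeta_y$. Lem. IV.1 therefore gives $\|\Pi^*_\lambda\|\le a\kappa+2\le\beta$. It follows that $\Pi^*$ satisfies

$$\Pi\in\mathcal D,\qquad\Pi[0]=\begin{bmatrix}0&0\\ *&I\end{bmatrix},\qquad\|\Pi_\lambda\|\le\beta, \tag{8}$$

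where $*$ is an arbitrary block. With $\varepsilon=0$, it also satisfies

$$\left\|\begin{bmatrix}I&-G\end{bmatrix}\Pi\right\|_T\le\varepsilon,\qquad\left\|(I-\Pi)\begin{bmatrix}G\\I\end{bmatrix}\right\|_T\le\varepsilon. \tag{9}$$

Conditions (9) relax the input-output parametrization [18]. For unstable plants, the usual controller formula of that parametrization can fail under arbitrarily small residuals [19]. We use instead the product

$$\Lambda=\Pi_0\Pi_{1/J}\Pi_{2/J}\cdots\Pi_1,\qquad J=\lceil2\kappa\beta\rceil. \tag{10}$$

It combines Kato's transport along a path of projections [20] with a homotopy in the discount factor, an idea also used in [21].

By (8), the $y$-rows of $\Lambda$ vanish and $\Lambda[0]=\Pi[0]$. Hence the equation $(\Lambda\zeta)^i_t=0$ expresses $u^i_t$ in terms of $y^i_t$ and earlier signals in the past of $(i,t)$.

From now on, fix constants $T\ge1$ and $\varepsilon>0$ with

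$$3\beta\varepsilon+2\beta^2\lambda^{-T}\le\delta:=\tfrac14(2\beta)^{-J}.$$

**Theorem VI.1.** *If $\Pi$ satisfies (8) and (9), then every trajectory of (2), under any input and on any finite horizon, satisfies*

$$\|\zeta\|\le2^{J+1}\|\Lambda\zeta\|+4\beta^2\|(w,v)\|.$$

*Proof.* Let $X$ be $\Pi$ or $\Pi^*$, with $u$-rows $X_u$. We have

$$X=\begin{bmatrix}G\\I\end{bmatrix}X_u+\begin{bmatrix}I\\0\end{bmatrix}\begin{bmatrix}I&-G\end{bmatrix}X,$$

so (9) gives $\|(I-\Pi)X\|_T\le3\beta\varepsilon$. By (8), degrees above $T$ contribute at most $2\beta^2\lambda^{-T}$. Therefore

$$\|(I-\Pi)\Pi\|\le\delta,\qquad\|(I-\Pi)\Pi^*\|\le\delta. \tag{11}$$

Put $W=\|(w,v)\|$. Since $y-Gu=COw+v$, the signal $(I-\Pi^*)\zeta$ is the output and input that $K$ would have produced under the same disturbances. Its norm is at most $(2a\gamma+1)W\le\beta W$. With (11), this gives

$$\|\zeta-\Pi\zeta\|\le\delta\|\zeta\|+2\beta^2W. \tag{12}$$

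For $\mu,\mu'\in[0,1]$ we have $|\mu^k-\mu'^k|\le k|\mu-\mu'|\le\kappa\lambda^k|\mu-\mu'|$. Consecutive factors of (10) thus differ in norm by at most $\kappa\beta/J\le1/2$.

Define $\xi_{J+1}=\zeta$ and $\xi_n=\Pi_{n/J}\xi_{n+1}$, so that $\xi_J=\Pi\zeta$ and $\xi_0=\Lambda\zeta$. For $1\le n\le J$,

$$\xi_{n-1}-\xi_n=(\Pi_{(n-1)/J}-\Pi_{n/J})\xi_n-\big((I-\Pi)\Pi\big)_{n/J}\,\xi_{n+1}.$$

Since $\|\xi_{n+1}\|\le\beta^J\|\zeta\|$, we get $\|\xi_n\|\le2\|\xi_{n-1}\|+2\delta\beta^J\|\zeta\|$. Iterating yields

$$\|\Pi\zeta\|\le2^J\|\Lambda\zeta\|+(2^{J+1}-2)\delta\beta^J\|\zeta\|.$$

Adding (12) gives $\|\zeta\|\le2^J\|\Lambda\zeta\|+\frac12\|\zeta\|+2\beta^2W$. ∎

## VII. A Scheme for Scalable Robust Adaptive Control

### A. Local Synthesis

We use the following result of Elek [14, Props. 2.1 and 3.1], which rests on work of Romero, Wrochna and Živný [22]. It is applied to the disjoint union of the graphs in the family.

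*Under property A, for every $\eta>0$ there is an $r$ such that each graph has a random node set $Y$ with $\Pr(i\in Y)\le\eta/4$ for all $i$, whose removal always leaves components of at most $r$ nodes.*

Partition the graph into these components and the singletons of $Y$. Let $\varphi_S(i)$ be the probability that the part containing $i$ is $S$. Adjacent nodes are separated with probability at most $\eta/2$. Hence $\varphi_S$ is supported in $S$, and

$$\sum_S\varphi_S(i)=1,\qquad\sum_S|\varphi_S(i)-\varphi_S(j)|\le\eta\operatorname{dist}(i,j). \tag{13}$$

These weights depend only on the graph and are computed offline. We take

$$\varepsilon_0=\varepsilon/(3\beta),\qquad\eta=\varepsilon_0/(T^2a^{T+1}).$$

For each possible part $S$, let $S'$ be the set of nodes within delay $T$ of $S$. The *local program* of $S$ asks for a series $\Pi^S$ of degree at most $T$ such that:

- its rows at $S'$ satisfy (8), which is a row-wise condition, and its other rows vanish;
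- the rows at $S$ of the two expressions in (9), with $\hat G$ in place of $G$, have $\|\cdot\|_T$ at most $\beta\varepsilon_0$.

This is a linear feasibility problem of bounded size, and its only data are the rows of $\hat G$ at $S'$. A fixed rule selects a solution. If there is none, we use the rows of $\operatorname{diag}(0,I)$ at $S'$. Finally, with $\varphi_S$ acting as a diagonal matrix, set

$$\Pi=\sum_S\varphi_S\Pi^S. \tag{14}$$

**Proposition 1.** *The series (14) satisfies (8). If $\|\hat G-G\|_T\le\varepsilon_0$, then all local programs are feasible and (9) holds as well.*

*Proof.* Each row of $\Pi$ is a convex combination of rows satisfying (8). For feasibility, truncate $\Pi^*$ to degree $T$ and to the rows at $S'$. This does not alter the constrained coefficients at $S$. Both residuals are then at most $\beta\varepsilon_0$, because $\|\Pi^*\|$ and $\|I-\Pi^*\|$ are at most $\beta$.

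For any local solution, replacing $\hat G$ by $G$ raises the two residuals at $S$ to at most $2\beta\varepsilon_0$ and $3\beta\varepsilon_0$, respectively. The second bound passes to (14) by row-wise convexity. For the first, write

$$\begin{bmatrix}I&-G\end{bmatrix}\Pi=\sum_S\varphi_S\begin{bmatrix}I&-G\end{bmatrix}\Pi^S+\sum_S(\varphi_SG-G\varphi_S)\Pi^S_u.$$

A block $G[k]^{ij}$ vanishes unless $\operatorname{dist}(i,j)\le k$, and $\|G\|_T\le Ta^{T+1}$. By (13), the last sum has $\|\cdot\|_T$ at most $\|G\|_T\,T\eta\beta\le\beta\varepsilon_0$. Both residuals are therefore at most $3\beta\varepsilon_0=\varepsilon$. ∎

### B. The Adaptive Controller

The rows of $\Lambda$ at node $i$ depend only on rows of $\hat G$ within delay $r'=(J+1)T+r$. The rows from such a node $j$ arrive by time $F(j)+H_0+r'\le F(i)+H_0+2r'$. Accordingly, define

$$H=H_0+2r',\qquad Q=4(2\beta)^{J+1}b_H\bar g.$$

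The numbers $J,T,p,q,H_0,H$ are constants, so $\log Q=O(\ell)$.

> **Algorithm 1 (node $i$ at time $t$).**
>
> 1. Let $\bar y^i_t$ be the largest measurement norm in the past of $(i,t)$. If it is zero, apply $u^i_t=0$ and skip the remaining steps.
> 2. Set the level $h=\lfloor\log_Q\bar y^i_t\rfloor$. Let $F_h(j)$ denote the first time at which $\bar y^j\ge Q^h$.
> 3. If $t-F_h(i)<H$, let $u^i_t$ consist of the pulses (6) for the front $F_h$, multiplied by $Q^h$. Channels with no pulse due receive zero.
> 4. Otherwise, form the required rows of $\hat G$ from (7), with the front $F_h$ and the amplitudes $Q^hg_e$. Compute the rows of $\Lambda$ at $i$ from (14) and (10), and solve $(\Lambda\zeta)^i_t=0$ for $u^i_t$.
> 5. Clip each entry of $u^i_t$ to $[-Q^{h+1},Q^{h+1}]$ and apply the result.

We have $F_h(i)=\min\{s+d(i,j):\|y^j_s\|\ge Q^h\}$, so $F_h$ is a front whenever it is finite. By the choice of $H$, the algorithm is admissible.

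**Remark 2.** If $d$ is the least total delay along a set of communication links, then $\bar y$ is obtained by forwarding one running maximum over each link. All other messages have bounded range. The number and size of the programs solved by a node in one step are bounded independently of $N$ and $L$.

**Theorem VII.1.** *Under property A, Algorithm 1 has gain at most $\kappa Q^2$ on $\mathcal P(m,a,\gamma)$.*

*Proof.* Let $W=\|(w,v)\|$. If $W=0$, all signals vanish. Otherwise we may assume $1/Q<W\le1$, since the algorithm commutes with scaling by powers of $Q$.

Consider an auxiliary controller that uses the level $\min(h,0)$ and does not clip at level $0$. We claim that its closed loop satisfies $\|\zeta\|<Q$.

Before a node reaches level $0$, its outputs are below $1$ and its inputs are clipped to at most $1$. This proves the claim if level $0$ is never reached. Otherwise it shows that Lem. V.2 applies to the front $F_0$, whatever the lower levels have done.

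At nonnegative lags every node follows the rule of level $0$. By Thm. V.1 and Prop. 1, the resulting $\Pi$ satisfies (8) and (9). At lags of at least $H$, Step 4 gives $\Lambda\zeta=0$.

At lags below $H$, the input is at most $\bar g$. By Lems. V.1 and V.2, the output there is at most $b_H+b_H\bar g\le2b_H\bar g$. The past of such a point also has lag below $H$. Consequently

$$\|\Lambda\zeta\|\le2\beta^{J+1}b_H\bar g,$$

and Thm. VI.1 gives

$$\|\zeta\|\le2(2\beta)^{J+1}b_H\bar g+4\beta^2<Q.$$

This proves the claim. Along the auxiliary trajectory, level $1$ is never reached and clipping at level $0$ would have no effect. By induction on time, Algorithm 1 produces the same trajectory. Finally, (4) gives $\|(x,u)\|\le\kappa Q\le\kappa Q^2W$. ∎

*Proof of Thm. III.1(i).* The signals multiplied by $\lambda^t$ satisfy (2) for $(\lambda A,\lambda B,C)$. This plant lies in $\mathcal P(m,2a,2\gamma)$ by Lem. IV.1. Run Algorithm 1 for that class on $\lambda^ty_t$, and apply $\lambda^{-t}$ times its output. Thm. VII.1 bounds the gain between the weighted signals by $c^\ell$ for a constant $c$. By Remark 1, we may set all disturbances outside the past of $(i,t)$ to zero. This gives (3). ∎

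### C. Consequences

Bounds with fading memory are known to imply tolerance of slow parameter drift [23]. Here the tolerance depends on the network only through $c$ and $L$.

**Corollary VII.1 (Drifting Plants).** *Assume property A, and let $\Gamma=c^{L+1}$ and $\rho=\lambda^{-1/2}$. Suppose that $(A_t,B_t,C_t)\in\mathcal P(m,a,\gamma)$ for all $t$, and that each matrix changes by at most $(1-\rho)/(4\Gamma)$ per step. Then the controller of Thm. III.1(i) guarantees*

$$\|(x_t,u_t)\|\le2\Gamma\omega_t,\qquad\omega_t=\max_{s\le t}\rho^{t-s}\|(w_s,v_s)\|.$$

*Proof.* Use induction on $t$. Regard the trajectory up to time $t$ as one of the fixed plant $(A_t,B_t,C_t)$. The additional disturbance vanishes at time $t$. At time $t-k$ it is at most $(1-\rho)k\rho^{-k-1}\omega_t$, by the induction hypothesis. In (3) it has weight $\rho^{2k}$, and $(1-\rho)k\rho^{k-1}\le1$. ∎

The definition of $\mathcal P$ asks for a linear controller. On lattice-like graphs this loses nothing.

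**Proposition 2.** *Suppose that each node has at most $n$ states, and that at most $V_0(t)=e^{o(t)}$ nodes lie within delay $t$ of any node. If $\|A\|,\|B\|,\|C\|\le a$ and some admissible controller has gain at most $\gamma$, then the plant lies in $\mathcal P(m,a,\gamma')$. Here $\gamma'$ depends only on $a,\gamma,n,V_0$.*

*Proof.* A controller with finite gain answers zero data with zero. Consider the points whose past contains $(j,0)$. For each bounded $w$ supported there, the controller yields a solution of $(I-zA)x-zBu=w$ that is supported there too and has norm at most $\gamma\|w\|$. The perturbation $(\lambda-1)z[A\ \ B]$ preserves this support and has norm at most $1/(2\gamma)$. Successive approximation therefore solves the equation for $(\lambda A,\lambda B)$ with the bound $2\gamma$.

Apply this to unit impulses at $(j,0)$, multiply the solutions by $\lambda^{-t}$, and collect them as columns. We obtain $R',M'\in\mathcal D$ with

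$$(I-zA)R'-zBM'=I,\qquad\|R'\|,\|M'\|\le2\gamma n\sum_tV_0(t)\lambda^{-t}.$$

Next, any signal $x$ arises with $y=u=0$ from $w=(I-zA)x$ and $v=-Cx$. By Remark 1, each entry of $x^i_t$ is at most $\gamma$ times the norm of these two signals on the past of $(i,t)$. By the Hahn–Banach theorem, it is a fixed linear combination of their entries there, with coefficients of absolute sum at most $\gamma$. A coefficient-wise limit along a subsequence $t\to\infty$ gives $X,Y\in\mathcal D$ with $X(I-zA)+YC=I$ and $\|[X\ \ Y]\|\le\gamma$.

The equations

$$\hat x=XzBu+Yy,\qquad\hat w=(I-zA)\hat x-zBu,\qquad u=M'\hat w$$

define a controller in $\mathcal D$. They imply $x-\hat x=Xw-Yv$, $\hat w=w-(I-zA)(x-\hat x)$ and $\hat x=R'\hat w$. These identities bound the gain as claimed. ∎

Combining Prop. 2 with Thm. III.1(i) characterizes the uncertainty sets that can be handled on such networks.

**Corollary VII.2.** *Consider a family with uniformly subexponential growth and bounded $L$. On each network take any set of plants, with norms and local dimensions bounded over the family. One admissible controller per network achieves a uniformly bounded gain on these sets if and only if this is possible with a separate admissible controller for each plant.*

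## VIII. Lower Bounds

### A. Cascades of Learning Transients

The choice of signs below is the adversary of the scalar problem [10], repeated along a path.

*Proof of Thm. III.1(ii).* For $L=0$ the claim follows from $x_0=w_0$. Otherwise choose a shortest path $0,\dots,L$ with $d(0,L)=L$. Assumption 1 and the triangle inequality give $d(0,k)=k$ for all $k$. Place the chain (1) on this path and set all other matrix entries to zero. By Sec. II, every choice of signs gives a plant in $\mathcal P(m,a,\gamma)$.

A controller with finite gain answers zero data with zero. Let $w^0_0=1$ be the only disturbance. By Remark 1, $x^{k-1}_s=0$ for $s<k-1$, whatever the signs are. Hence $\alpha_k$ has no effect on the closed loop before time $k$. We may therefore choose the signs successively so that

$$|x^k_k|=|\alpha_kx^{k-1}_{k-1}+u^{k-1}_{k-1}|\ge a|x^{k-1}_{k-1}|.$$

This gives $|x^L_L|\ge a^L$. ∎

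**Remark 3.** Allowing an additive offset in the gain bound, even one that depends on $N$, does not help. Let $u^\circ$ be the response of the controller to zero data. Take $w^0_0=\theta$ and $w_t=-Bu^\circ_{t-1}$ for $1\le t\le L$. The states ahead of the cascade again vanish, and the same choice of signs gives $|x^L_L|\ge a^L\theta$. Now let $\theta\to\infty$.

### B. Expanding Subgraphs

*Proof of Thm. III.1(iii).* Since property A fails, there is an $\eta\in(0,1]$ with the following property. For every $t$, some graph has a nonempty node set $\Omega$ in which each nonempty $E\subset\Omega$ with $|E|\le V(t)$ has more than $\eta|E|$ edges to $\Omega\setminus E$. Put $\alpha=\sqrt{1+\eta/(2\Delta)}$.

Give each $j\in\Omega$ a buffer state $x^j$ and the output $y^j=x^j+v^j$. For each neighbor $i\in\Omega$, give it also an input $u^{ji}$ and a transit state $x^{ji}$. For $U\subset\Omega$, let $P_U$ be the plant whose rows at $j\in U$ are, apart from disturbances,

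$$x^j_{s+1}=\alpha\Big(x^j_s-\sum_iu^{ji}_s+\sum_ix^{ij}_s\Big),\qquad x^{ji}_{s+1}=\alpha u^{ji}_s.$$

All other rows of $A$ and $B$ vanish, so the nodes outside $U$ act as drains. Actuation is nodal, and we may take $m=\Delta$ and $a=2\Delta+2$.

*Known model.* Let $|U|\le V(t)$. Supply one unit of flow to each node of $U$, give each directed edge within $\Omega$ the capacity $1/\eta$, and use $\Omega\setminus U$ as the sink. The expansion property is the cut condition of the max-flow min-cut theorem. Hence there is a flow $0\le f_{ji}\le1/\eta$, zero for $j\notin U$, with net outflow $1$ at every $j\in U$. Its total outflow $o_j=\sum_if_{ji}$ lies in $[1,\Delta/\eta]$.

Use $u^{ji}=f_{ji}y^j/o_j$ on $U$, and zero inputs elsewhere. For unit disturbances, we show by induction that $|x^j_s|\le18\Delta o_j$ on $U$. This holds at $s=0$. If it holds up to time $s$, then $|x^{ij}_s|\le18\Delta\alpha f_{ij}+\alpha+1$. Since $\alpha\le2$ and $\alpha^2(o_j-1)\le o_j-\frac12$, it follows that

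$$|x^j_{s+1}|\le18\Delta\alpha^2(o_j-1)+6\Delta+3\le18\Delta o_j.$$

All states and inputs are thus at most $\gamma=20\Delta^2/\eta$. Therefore $P_U\in\mathcal P(m,a,\gamma)$, with parameters independent of $t$.

*Unknown model.* Run any admissible controller on the auxiliary plant $P_\Omega$, which has no drain in $\Omega$. Start every buffer at $1$ and apply no other disturbance. The inputs cancel in the sum of all states, so this sum equals $\alpha^t|\Omega|$ at time $t$. Some node $i$ then has a state of size at least $\alpha^t/(\Delta+1)$.

Let $U=\{j\in\Omega:d(i,j)\le t\}$. By Remark 1, the same state occurs when the controller is run on $P_U$. Since $|U|\le V(t)$, this plant is in the class. Hence $\Gamma^*\ge\alpha^t/(\Delta+1)$ on this network, and $t$ was arbitrary. ∎

On a family of expanders, we may take $\Omega$ to be the whole graph and $t$ of order $\log N$. For this class, $\Gamma^*$ then grows at least like a positive power of $N$.

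## IX. Conclusion and Future Work

On bounded-degree networks whose delays satisfy Assumption 1, deterministic adaptive control is scalable in the $\ell_\infty$ sense exactly when the graphs have property A and the critical length is bounded. Under property A, the critical length also determines the logarithm of the optimal gain up to constant factors, for $a>1$ and $\gamma\ge(a+1)^2$. For the nodal actuation of [1], property A alone decides scalability, however large the uncertainty is.

Three questions remain open. The base $c$ in the upper bound is far larger than the base $a$ in the lower bound, and a practical design would need much gentler experiments. The analysis does not cover communication that is slower than the plant. Finally, randomized controllers judged by their expected gain may obey a different law.
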